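# Memory–sample tradeoffs in testing and support recovery for sparse Toeplitz covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered stationary Gaussian series of unit variance, with spectral density bounded away from zero and infinity, is read once by a procedure that keeps $m$ bits. We determine, up to logarithmic factors, how many observations are needed to tell it from white noise. Suppose that $s\le S/4$ correlations of size at least $\sigma$ occur at unknown lags up to $S$, that $\sigma$ is small, and that $m$ lies between a logarithm and $S$. The answer is then $S+S/\{\sigma^2(m+s\sqrt m)\}$, and it is $S+S/\{\sigma^2(m+s^2)\}$ when the correlations are positive. Recovering the lags takes $S+S/(\sigma^2m)$ observations once $m$ exceeds $s$ by a polylogarithmic factor. We also treat every known alternative, sparse or not: given at least logarithmic memory, the answer is determined by the $m$ largest wavelet-type coefficients of the spectral density at each scale. The lower bounds hold for arbitrary update rules and use no complexity assumption. For unknown lags they rest on a linearization theorem for $m$-bit summaries of a Gaussian vector.

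## 1 Introduction

The residuals of a predictor that runs on-line arrive one at a time, and so does the output of a sensor. Checking that such a stream is white is a routine step of validation. If correlations may occur at any lag up to $S$, the usual statistics require keeping the last $S$ observations. This paper asks what can be detected with less memory.

We observe $X_1,\dots,X_N$ from a centered stationary Gaussian series with unit variance and correlations $\theta=(\theta_j)_{j\ge1}$. The covariance matrix is Toeplitz, with spectral density
$$f_\theta(\omega)=1+2\sum_{j\ge1}\theta_j\cos(j\omega).$$
We fix $\kappa\ge2$ and denote by $\mathcal B$ the set of $\theta$ with $1/\kappa\le f_\theta\le\kappa$. All alternatives considered here belong to $\mathcal B$.

Bettache, Butucea and Sorba [4] studied the case where $s$ of the first $S$ correlations have size at least $\sigma$ and all the others vanish. They gave upper bounds for a sum test, a scan test and a lag selector. Their procedures are fast because the Toeplitz structure reduces the matrix to a vector of $S$ empirical covariances, which behaves much like a sparse Gaussian mean.

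This analogy fails under a memory constraint. A known coordinate of a mean vector can be tested with one counter. In contrast, a correlation at a known lag $S$ shows only in products of observations that arrive $S$ steps apart, so information about the earlier one has to be carried until the later one comes.

**Contributions.** We find the optimal tradeoff between memory and sample size, up to logarithmic factors, for the three problems of [4]: one-sided testing, two-sided testing and lag selection (Theorems 3.3 and 4.1). The results hold for one pass over the data, under the weak-signal condition (4) below. The tests need at least logarithmic memory, and the selector needs $s$ bits times a polylogarithm. The boundary between the moderately and highly sparse regimes moves from $s=\sqrt S$ to $s=\sqrt m$.

We then consider an arbitrary known $\theta\in\mathcal B$, with no assumption of sparsity, smoothness or finite range. Theorem 3.4 gives an explicit formula, again up to logarithmic factors and for at least logarithmic memory, for the number of observations needed to test it against white noise. A bank of narrow-band filters attains the bound. Thus no nonlinear use of the memory can do substantially better.

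The main tool for unknown lags is Theorem 2.1. It shows that any $m$-bit summary of a Gaussian vector acts on a weakly correlated second vector like a single linear measurement of energy $O(m)$, with an error of fourth order in the correlation. The measurement does not depend on the correlation matrix, so the theorem applies to composite alternatives.

**Bibliography.** Without memory constraints, the detection of sparse means goes back to Ingster [17] and to Donoho and Jin [10]. Butucea and Zgheib [5] obtained sharp tests for Toeplitz matrices over ellipsoids.

Testing with finite memory was studied by Hellman and Cover; see the survey [3]. Memory–sample tradeoffs are known for detecting correlated coordinates (Dagan and Shamir [8]), for distribution testing [9], and for planted structures and other high-dimensional problems [12, 24]. In these problems the samples are independent given the parameter, so the cost of carrying information between correlated observations does not arise. We know of no earlier matching bounds for the problems treated here.

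The closest work concerns communication constraints. Ahlswede and Csiszár [2] solved testing against independence, and Hadar, Liu, Polyanskiy and Shayevitz [15] found the cost of estimating one correlation. Our lower bound for one known lag is in essence their inequality, applied to successive blocks. Proposition 2.2 is a form of the Gaussian information bottleneck [6], which was applied to the past and future of a linear system in [7].

A factor $\sqrt m$ also appears in distributed testing of a dense Gaussian mean [23]. We borrow from Acharya et al. [1] the idea of bounding a testing divergence by what has been learned about each coordinate. The proof of Theorem 2.1 combines the pinning argument of [20, 22] with the Brownian approach to Gaussian entropy of [11, 19].

## 2 Linear functionals seen through a finite memory

Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $*$ for convolution, and $\hat v(\omega)=\sum_jv_je^{-ij\omega}$. Thus $\|v*u\|\le\|\hat v\|_\infty\|u\|$. The letter $Z$ denotes an independent standard Gaussian vector.

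**Definition 1.** An *$m$-bit procedure* has a random seed $\zeta$ independent of the data, a fixed initial state $M_0$, and states
$$M_t=\Psi_t(M_{t-1},X_t,\zeta)\in\{0,1\}^m,\qquad t=1,\dots,N.$$
The maps $\Psi_t$ are arbitrary measurable functions. The decision is a function of $(M_N,\zeta)$, whose law is denoted by $P_\theta$.

We first look at one summary. Let $U$ be standard Gaussian in $\mathbb R^d$, and let $M=\Psi(U)$ take at most $2^m$ values. For a matrix $K$ with $d$ columns and $\|K\|\le1/2$, let $V_K$ be a standard Gaussian vector, jointly Gaussian with $U$, such that $\mathbb E[V_KU^T]=K$.

**Theorem 2.1.** *Let $0<\delta\le1/2$. There is a random vector $u\in\mathbb R^d$, defined jointly with $M$ and not depending on $K$, such that*
$$\mathbb E\|u\|^2\le3(m\wedge d),\qquad \mathbb E e^{\langle v,u\rangle}\le e^{\|v\|^2}\quad\text{for all }v\in\mathbb R^d,\tag{1}$$
*and, for every $K$ with $\|K\|\le\delta$,*
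$$\mathrm{KL}\big(\mathcal L(M,V_K),\,\mathcal L(M,Ku+Z)\big)\le6\delta^4(m\wedge d).$$

The information between $M$ and $V_K$ can be of order $\delta^2m$, so the error is smaller by a factor $\delta^2$. When $K$ is known, the following bound suffices.

**Proposition 2.2.** *If $\|K\|\le1/2$, there is a random vector $z$ with $\mathbb E[zz^T]\preceq I_d$ and $\mathbb E\|z\|^2\le2m$ such that*
$$\mathrm{KL}\big(\mathcal L(M,V_K),\,\mathcal L(M,Z)\big)\le\tfrac23\,\mathbb E\|Kz\|^2 .$$

We apply these results to blocks of length $b$, for $\theta$ supported in $[b,4b]$. A *linear experiment* starts from a random variable whose law does not depend on $\theta$, and proceeds in rounds. In round $r$, a vector $u_r\in\mathbb R^b$ and possibly some auxiliary variables are drawn, with a conditional law given the history that does not depend on $\theta$. One then observes
$$V_r=5\,\theta*u_r+Z_r\in\mathbb R^{4b}.\tag{2}$$
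Here $u_r$ is indexed by $1,\dots,b$ and $V_r$ by $b+1,\dots,5b$.

**Corollary 2.3.** *Fix an $m$-bit procedure and an integer $b\ge1$, and put $R=\lceil N/b\rceil$.*

*(i) Let $0<\delta\le1/10$. There is a linear experiment with $R$ rounds in which each $u_r$ satisfies (1), with $d=b$, conditionally on the history. A function of its history has a law $Q_\theta$ such that $Q_0=P_0$ and*
$$\mathrm{KL}(P_\theta,Q_\theta)\le CR\,(m\wedge b)\,\delta^4$$
*for all $\theta$ supported in $[b,4b]$ with $\|\hat\theta\|_\infty\le\delta$.*

*(ii) Let $\theta$ be any correlation sequence with $f_\theta\ge v>0$. If $\eta$ is supported in $[b,4b]$ and $\|\hat\eta\|_\infty\le v/10$, then*
$$\mathrm{KL}(P_{\theta+\eta},P_\theta)\le\frac{CN}{v^2b}\ \max_{\substack{\Omega\subseteq\{0,\dots,8b-1\}\\ |\Omega|\le m}}\ \sum_{l\in\Omega}\Big|\hat\eta\Big(\frac{2\pi l}{8b}\Big)\Big|^2.\tag{3}$$

Our sparse alternatives are those of [4], restricted to $\mathcal B$.

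**Definition 2.** The class $\mathcal F(s,S,\sigma)$ consists of the $\theta\in\mathcal B$ with exactly $s$ non-zero entries, all at lags at most $S$ and all of modulus at least $\sigma$. The class $\mathcal F_+(s,S,\sigma)$ consists of those whose non-zero entries are positive.

Whenever these classes appear, we put $L=\log(S/\sigma)$ and assume, for a small absolute constant $c_0$, that
$$1\le s\le S/4,\qquad s\sigma^2\log S\le c_0,\qquad\text{and, for }\mathcal F_+\text{ only,}\quad s\sigma\le c_0.\tag{4}$$
Apart from constants and the factor $\log S$, the conditions on $\sigma$ are necessary for the classes to be non-empty. This follows from Parseval's identity and from the value of $f_\theta(0)$.

## 3 Finite-memory testing for stationary time series

The risk of a test $\Delta$ of $\theta=0$ against $\theta\in\mathcal C$ is
$$\mathbb P_0(\Delta=1)+\sup_{\theta\in\mathcal C}\mathbb P_\theta(\Delta=0).$$
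Let $N_m(\mathcal C)$ be the least $N$ for which some $m$-bit test has risk at most $1/3$.

For the sparse classes we cut the stream into *windows* of length $W=2S+1$, separated by gaps of length $S$. The windows are independent and identically distributed, and $n$ of them use at most $4Sn$ observations. Time is indexed by $1,\dots,W$ within each window.

### 3.1 Moderately sparse covariance structure

One ordinate of the periodogram of a window,
$$\Pi_l=\frac1W\Big|\sum_{t=1}^WX_te^{-2\pi ilt/W}\Big|^2,\qquad 0\le l<W,$$
needs only two running sums. The one-sided test $\Delta^{MS+}$ averages $\Pi_0$ over $\lceil C/(s\sigma)^2\rceil$ windows and rejects if the result exceeds $1+s\sigma/2$.

The two-sided test $\Delta^{MS}$ monitors $w=\lfloor cm/L\rfloor$ random frequencies at a time. The departure from whiteness may be spread out or concentrated, so the test tries several monitoring times, as in Levin's strategy from property testing [13].

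Put $\varepsilon=c\min(1,\sqrt w\,s\sigma^2)$. For each *level* $y\in\{1,\frac12,\frac14,\dots\}$ with $y\ge\varepsilon/4$, run $\lceil CLy/\varepsilon\rceil$ trials. A trial draws a uniform set $\Omega$ of $w$ indices and then casts $\lceil CL\rceil$ votes. For each vote it computes two averages $\mu',\mu''$ of $(\Pi_l-1)_{l\in\Omega}$, each over $\lceil C/y\rceil$ new windows. The vote is for rejection if
$$\langle\mu',\mu''\rangle>y\sqrt w/2 .$$
The test rejects if some trial has a majority for rejection.

**Proposition 3.1.** *Assume (4) and $CL\le m\le S$. Both tests can be run with $m$ bits. The test $\Delta^{MS+}$ has risk at most $1/3$ over $\mathcal F_+(s,S,\sigma)$, and $\Delta^{MS}$ has risk at most $1/3$ over $\mathcal F(s,S,\sigma)$. They use, respectively,*
$$N\le CS\Big(1+\frac1{s^2\sigma^2}\Big)\qquad\text{and}\qquad N\le CL^{7/2}S\Big(1+\frac1{s\sqrt m\,\sigma^2}\Big).$$

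### 3.2 Highly sparse covariance structure

When few lags are active, we fold each window modulo a prime $q$ and correlate the folded series. Folding is a standard device in sparse Fourier algorithms [16, 18]. Put
$$Y_a=\sum_{t\equiv a\ (\mathrm{mod}\ q)}X_t,\qquad \Gamma_q(j)=\frac1W\sum_{a\in\mathbb Z/q\mathbb Z}Y_aY_{a+j}.$$
The statistic $\Gamma_q(j)$ depends only on $j$ modulo $q$.

Let now $w=\lfloor cm/L^2\rfloor$, and draw $\lceil CL\rceil$ independent uniform primes in $[w,2w]$. For each of them, average $\Gamma_q$ over the same $\lceil CL/(w\sigma^2)\rceil$ windows, obtaining $\bar\Gamma_q$. Define
$$\hat{\mathbf S}=\{1\le j\le S:\ |\bar\Gamma_q(j)|>\sigma/4\text{ for a majority of the primes}\}.\tag{5}$$
The test $\Delta^{HS}$ rejects if $\hat{\mathbf S}$ is not empty.

**Proposition 3.2.** *Assume (4) and $CsL^3\le m\le S$. The selector (5) can be run with $m$ bits and uses*
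$$N\le CS\Big(1+\frac{L^3}{m\sigma^2}\Big).$$
*For $\theta=0$ and for every $\theta\in\mathcal F(s,S,\sigma)$, it equals the support of $\theta$ with probability at least $1-S^{-2}$.*

### 3.3 The optimal tradeoff

**Theorem 3.3.** *Assume (4) and $CL\le m\le S$. Put*
$$\Xi=S+\frac{S}{\sigma^2(m+s\sqrt m)},\qquad \Xi_+=S+\frac{S}{\sigma^2(m+s^2)}.$$
*Then*
$$\frac cL\,\Xi\le N_m\big(\mathcal F(s,S,\sigma)\big)\le CL^5\,\Xi,\qquad \frac cL\,\Xi_+\le N_m\big(\mathcal F_+(s,S,\sigma)\big)\le CL^3\,\Xi_+ .$$
*The lower bounds hold for every $m\ge1$ if $m$ is replaced by $m\wedge S$ in $\Xi$ and $\Xi_+$.*

### 3.4 Arbitrary known covariance structure

For $b\in\{1,2,4,\dots\}$ let
$$\psi_b(j)=\sum_{k=1}^3\lambda_k\Big(1-\frac{|j-kb|}{b}\Big)_+,\qquad \lambda_1=\mathbf 1\{b=1\},\quad\lambda_2=1,\quad\lambda_3=\tfrac12 .$$
These weights are supported in $[b,4b]$, and $\sum_b\psi_b(j)=1$ for every $j\ge1$. Such dyadic decompositions are standard in the theory of Hankel operators [21]. Define
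$$\beta_{b,l}=\frac1{\sqrt{8b}}\sum_{j\ge1}\psi_b(j)\,\theta_j\,e^{-2\pi ijl/(8b)},\qquad0\le l<8b .$$
This is a wavelet-type coefficient of $f_\theta$, at scale $1/b$ and position $2\pi l/(8b)$. The sum of all $|\beta_{b,l}|^2$ lies between $\|\theta\|^2/2$ and $\|\theta\|^2$. Put
$$e_{m,b}=\max_{|\Omega|\le m}\sum_{l\in\Omega}|\beta_{b,l}|^2,\qquad \nu_m(\theta)=\min_b\Big(b+\frac1{e_{m,b}}\Big).$$

**Theorem 3.4.** *Let $\theta\in\mathcal B\setminus\{0\}$, $m\ge1$ and $\nu=\nu_m(\theta)$. Then*
$$N_m(\{\theta\})\ge\frac{c\,\nu}{\log^2(2\nu)}.$$
*If $m\ge C\log(2\nu)$, then also $N_m(\{\theta\})\le C\nu\log(2\nu)$.*

**Discussion.** Logarithmic factors are ignored in these comments.

a) For a single correlation $\sigma$ at lag $S$ we have $\nu_m\asymp S+\sigma^{-2}\max(1,S/m)$. This is also the value in Theorem 3.3 for $s=1$. Knowing the lag therefore saves neither observations nor memory.

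b) For $\theta_j=\sigma(1-j/S)_+$ with $S\sigma\le1/2$, the spectral density has one narrow peak. One coefficient carries a fixed share of $\|\theta\|^2$, and $\nu_m\asymp\|\theta\|^{-2}$ for all $m$. The correlations extend as far as in a), yet logarithmic memory is enough.

c) Suppose that $\sigma$ is small enough for the second terms of $\Xi$ and $\Xi_+$ to dominate. The two-sided problem then needs about $S$ bits to reach its best sample size, whatever the sparsity. The one-sided problem needs almost no memory when $s\ge\sqrt S$.

d) The alternatives in the lower bound have all their non-zero entries of modulus $\sigma$. For small $\rho$, take $S=\lfloor\rho^{-1/\alpha}\rfloor$, $s=\lfloor S/4\rfloor$ and $s\sigma^2=\rho^2$. These alternatives lie in the Sobolev ball $\sum_j j^{2\alpha}\theta_j^2\le1$, at distance $\rho$ from zero. Testing over that ball with $m\le S$ bits therefore needs at least $\rho^{-2-1/\alpha}/\sqrt m$ observations. With polylogarithmic memory this is the usual sample size for estimation, so the advantage of testing over estimation found in [5] is lost.

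Table 1 collects the rates.

**Table 1.** Optimal number of observations under (4), for $CL\le m\le S$, up to logarithmic factors and an additive term $S$. Selection assumes $m\ge CsL^3$.

| | $s\le\sqrt m$ | $s\ge\sqrt m$ |
|---|---|---|
| One-sided test | $S/(m\sigma^2)$ | $S/(s^2\sigma^2)$ |
| Two-sided test | $S/(m\sigma^2)$ | $S/(s\sqrt m\,\sigma^2)$ |
| Lag selection | $S/(m\sigma^2)$ | $S/(m\sigma^2)$ |

## 4 Finite-memory lag-selection for stationary time series

The Hamming risk of a selector $\hat{\mathbf S}\subseteq\{1,\dots,S\}$ is the supremum over $\mathcal F(s,S,\sigma)$ of $\mathbb E_\theta|\hat{\mathbf S}\,\triangle\,\mathrm{supp}\,\theta|$.

**Theorem 4.1.** *Assume (4).*

*(i) If $CsL^3\le m\le S$ and $N\ge CS\{1+L^3/(m\sigma^2)\}$, the $m$-bit selector (5) has Hamming risk at most $1/S$.*

*(ii) If $m\ge1$ and $N\le cS\{1+1/((m\wedge S)\sigma^2)\}$, every $m$-bit selector has Hamming risk at least $s/3$.*

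*Remark.* In [4] one observes $n$ independent trajectories of length $p$. If $p\ge3S$ and the trajectories are read one after another, the risk bounds behind Theorems 3.3 and 4.1 hold with $N=np$ and modified constants. Such a sample can be cut from one trajectory of length $n(p+S)$, and it contains at least $cnp/S$ independent windows.

## 5 Proofs

We use three standard facts.

**Gaussian entropy.** Let $P$ have mean $\mu$ and a smooth positive density $\phi$ with respect to $\mathcal N(0,hI)$. Then
$$\mathrm{KL}\big(P,\mathcal N(\mu,hI)\big)+\frac{\|\mu\|^2}{2h}=\mathrm{KL}\big(P,\mathcal N(0,hI)\big)\le\frac h2\,\mathbb E_P\|\nabla\log\phi\|^2.\tag{6}$$
The identity is a direct computation and needs no regularity of $\phi$. The inequality is the logarithmic Sobolev inequality of Gross [14].

**Quadratic forms.** Let $X\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\kappa$, and let $A$ be a real matrix. Then
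$$\mathrm{Var}(X^TAX)\le2\kappa^2\|A\|_F^2.\tag{7}$$
With probability at least $1-2e^{-x}$, the average of $n$ independent copies of $X^TAX$ differs from its mean by at most
$$C\big(\|A\|_F\sqrt{x/n}+\|A\|\,x/n\big).\tag{8}$$
See, for instance, [4, Theorem 2.2].

**Discretization.** By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree at most $D$ is at most twice its maximum over $8D$ equispaced points.

### 5.1 Proof of Theorem 2.1

Write $U=B_1$ for a standard Brownian motion $B$ in $\mathbb R^d$. Discard the values of $M$ that have probability zero. For $\tau<1$, the functions
$$p_a(\tau,x)=\mathbb P\big(\Psi(x+\sqrt{1-\tau}\,Z)=a\big)$$
are positive and smooth in $x$. Differentiating the Gaussian density gives
$$u_\tau:=\nabla_x\log p_M(\tau,B_\tau)=\frac{\mathbb E[B_1-B_\tau\mid M,B_\tau]}{1-\tau}.$$
Put $\Phi(\tau)=\mathbb E\|u_\tau\|^2$.

Apply the identity in (6) to the conditional law of $B_1-B_\tau$ given $(M,B_\tau)$, and take expectations. This yields
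$$\frac{1-\tau}2\,\Phi(\tau)\le I(M;B_1\mid B_\tau)\le m\log2 .$$
Jensen's inequality gives $\Phi(\tau)\le d/(1-\tau)$ and $\mathbb Ee^{\langle v,u_\tau\rangle}\le e^{\|v\|^2/(2(1-\tau))}$. Hence $u_\tau$ satisfies (1) for every $\tau\le1/2$.

Let $h=\delta^2$, suppose that $\tau+h\le1/2$, and put $D=B_{\tau+h}-B_\tau$. Given $(M,B_\tau)=(a,x)$, the vector $D$ has density $p_a(\tau+h,x+\cdot)/p_a(\tau,x)$ with respect to $\mathcal N(0,hI)$. Its conditional mean is $hu_\tau$, because
$$\mathbb E[D\mid B_\tau,B_1]=\frac{h\,(B_1-B_\tau)}{1-\tau}.$$
Both parts of (6) now give
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(D\mid M,B_\tau),\,\mathcal N(hu_\tau,hI)\big)\le\frac h2\big(\Phi(\tau+h)-\Phi(\tau)\big).\tag{9}$$

Let $J=\lfloor1/(2h)\rfloor\ge1/(4h)$. Choose $\tau$ uniformly in $\{0,h,\dots,(J-1)h\}$, independently of $B$, and set $u=u_\tau$. Then (1) holds. The right side of (9) telescopes, so its average is at most
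$$\frac h{2J}\,\Phi(Jh)\le6h^2(m\wedge d).$$

Finally, for $\|K\|^2\le h$ put
$$V=h^{-1}KD+(I-h^{-1}KK^T)^{1/2}Z .$$
For every value of $\tau$, the pair $(U,V)$ has the law of $(U,V_K)$. The same transformation sends $\mathcal N(hu,hI)$ to $\mathcal N(Ku,I)$. The chain rule and the data-processing inequality finish the proof. ∎

### 5.2 Proof of Proposition 2.2

Write $U=K^TV_K+GZ'$, where $G=(I-K^TK)^{1/2}$ and $Z'$ is standard Gaussian and independent of $V_K$. Put $z=\mathbb E[Z'\mid M,V_K]$. Jensen's inequality gives $\mathbb E[zz^T]\preceq I$. The identity in (6) gives $\mathbb E\|z\|^2\le2I(M;Z'\mid V_K)\le2m$.

Given $M=a$, the density of $V_K$ with respect to $\mathcal N(0,I)$ is proportional to
$$q_a(x)=\mathbb P\big(\Psi(K^Tx+GZ')=a\big).$$
Differentiation shows that $\nabla\log q_M(V_K)=KG^{-1}z$. By (6), the divergence is at most $\frac12\mathbb E\|KG^{-1}z\|^2$. Since $G$ commutes with $K^TK$ and $G^2\succeq\frac34I$, this is at most $\frac23\mathbb E\|Kz\|^2$. ∎

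### 5.3 Proof of Corollary 2.3

Let $\theta$ be supported in $[b,4b]$ with $\|\hat\theta\|_\infty\le1/10$. The map $Ku=5\,\theta*u$ from $\mathbb R^b$ to $\mathbb R^{4b}$ has norm at most $5\|\hat\theta\|_\infty\le1/2$. Take independent copies $(U_r,V_r)_{r\ge-3}$ of $(U,V_K)$, and cut each $V_r$ into four consecutive pieces $V_r^{(1)},\dots,V_r^{(4)}$ of length $b$. Define the $r$-th block of a series by
$$X^{[r]}=\frac1{\sqrt5}\Big(U_r+\sum_{k=1}^4V_{r-k}^{(k)}\Big),\qquad r\ge1 .$$

Each block is standard Gaussian. Distinct pieces of one $V_r$ are uncorrelated. For $1\le k\le4$, the covariance of $X^{[r+k]}$ and $X^{[r]}$ therefore comes only from $V_r^{(k)}$ and $U_r$, and its $(x,y)$ entry is $\theta_{kb+x-y}$. Blocks further apart are independent. The series thus has correlations $\theta$.

Consider the history that starts with $(\zeta,V_{-3},\dots,V_0)$ and records, in round $r$, the state after block $r$ together with $V_r$. The last block may be read only in part. Given the earlier history, $(U_r,V_r)$ is a fresh pair. The new state is a function of $U_r$ that takes at most $2^m$ values and does not depend on $\theta$.

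(i) In each round, apply Theorem 2.1 to this function, with $5\delta$ in place of $\delta$. Replace the conditional law of the new state and $V_r$ by that of $(M,Ku+Z)$, and record $u$ as well. This defines a linear experiment. The chain rule for the states and the $V_r$ gives the divergence bound. For $\theta=0$ the replacement changes nothing.

(ii) A series with correlations $\theta+\eta$ can be written as $X'+\sqrt v\,X''$ with independent terms, where $X'$ has spectral density $f_\theta-v$ and $X''$ has correlations $\eta/v$. Absorb $X'$ into the seed. It then suffices to treat $\theta=0$ and $v=1$.

If $N\le b$, the two laws coincide. Otherwise $R\le2N/b$. By the chain rule and Proposition 2.2, each round contributes at most a constant times
$$\mathbb E\|\eta*z\|^2=\sum_{l=0}^{8b-1}|\hat\eta(\omega_l)|^2\,\frac{\mathbb E|\hat z(\omega_l)|^2}{8b},\qquad\omega_l=\frac{2\pi l}{8b}.$$
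The weights $\mathbb E|\hat z(\omega_l)|^2/(8b)$ are at most $1$, because $\mathbb E[zz^T]\preceq I$. Their sum is $\mathbb E\|z\|^2\le2m$. The display is therefore at most twice the maximum in (3). ∎

### 5.4 Proof of Proposition 3.1

We first deal with rounding, here and in Section 5.5. A *register* is a fixed-point number of $CL$ bits. Our procedures read at most $(S/\sigma)^C$ observations and compute polynomials of degree at most four in them. Except with probability $(S/\sigma)^{-10}$, all these observations are bounded by $(S/\sigma)^C$. Sufficiently long registers then give every statistic to within any prescribed fixed power of $\sigma/S$. All comparisons below have a larger margin, so we may argue in exact arithmetic. The test $\Delta^{MS+}$ uses $C$ registers, and $\Delta^{MS}$ uses $Cw$.

Put
$$\mu_l=\mathbb E\Pi_l-1=2\sum_{j\le S}\Big(1-\frac jW\Big)\theta_j\cos\frac{2\pi jl}W .$$
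Then $|\mu_l|\le\kappa$, and Parseval's identity gives $W^{-1}\sum_l\mu_l^2\ge s\sigma^2/2$ on $\mathcal F$. The Fourier vectors are orthonormal, so (7) shows that the covariance matrix of $(\Pi_l)_l$ has norm at most $2\kappa^2$.

On $\mathcal F_+$ we have $\mu_0\ge s\sigma$. Chebyshev's inequality at distance $s\sigma/4$ proves the claim for $\Delta^{MS+}$.

For $\Delta^{MS}$, put $Y=w^{-1/2}\sum_{l\in\Omega}\mu_l^2$. Under the alternative, $\mathbb EY\ge\sqrt w\,s\sigma^2/2$. Sampling without replacement gives $\mathbb EY^2\le(\mathbb EY)^2+\kappa^2\mathbb EY$. By Cauchy–Schwarz, $(\mathbb EY)^2\le\mathbb E[Y\wedge1]\,\mathbb E[Y+Y^2]$. Hence
$$\mathbb E[Y\wedge1]\ge\frac{\mathbb EY}{1+\kappa^2+\mathbb EY}\ge\varepsilon .$$
There are at most $CL$ levels, and $Y\wedge1\le\varepsilon/2+\sum_y2y\mathbf 1\{Y\ge y\}$. Some level therefore has $\mathbb P(Y\ge y)\ge c\varepsilon/(Ly)$. With probability at least $0.9$, one of the trials at that level has $Y\ge y$.

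Fix $\Omega$ and let $n=\lceil C/y\rceil$. The statistic $\langle\mu',\mu''\rangle$ has mean $\sqrt wY$ and variance at most
$$\frac{4\kappa^2\sqrt w\,Y}n+\frac{4\kappa^4w}{n^2}.$$
With probability at least $3/4$, it is within $\sqrt w\max(Y,y)/4$ of its mean. Each vote is thus correct with probability at least $3/4$, both when $\theta=0$ and when $Y\ge y$.

There are at most $(S/\sigma)^C$ trials. By Hoeffding's inequality, all these majorities are correct with probability at least $0.99$, so the risk is at most $1/3$. Each level uses at most $CL^2/\varepsilon$ windows, which gives the bound on $N$. ∎

### 5.5 Proof of Proposition 3.2

Each prime needs $Cw$ registers, so the memory used is at most $CwL^2\le m$.

The matrix of the quadratic form $\Gamma_q(j)$ has entries $W^{-1}\mathbf 1\{t'-t\equiv j\}$. Since $q<W$, its operator norm and its squared Frobenius norm are at most $2/q$. With $\theta_0=1$,
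$$\mathbb E\,\Gamma_q(j)=\sum_{|k|\le S,\ k\equiv j\ (\mathrm{mod}\ q)}\Big(1-\frac{|k|}W\Big)\theta_{|k|}.$$
By (8) with $x=CL$, all the averages $\bar\Gamma_q(j)$ are within $\sigma/8$ of their means, except with probability $S^{-3}$.

Say that $q$ *isolates* $j$ if it divides no difference $j-k$ with $k\ne j$ and $\theta_{|k|}\ne0$. In that case the mean is $(1-j/W)\theta_j$, which is zero off the support and at least $\sigma/2$ in modulus on it.

There are at most $2s+1$ such differences. Each has at most $\log(2S)/\log w$ prime divisors in $[w,2w]$, and this interval contains at least $cw/\log w$ primes. A random prime therefore fails to isolate $j$ with probability at most $Cs\log S/w\le1/4$. By Hoeffding's inequality, every $j\le S$ is isolated by a majority of the primes, except with probability $S^{-3}$. On these events, $\hat{\mathbf S}$ is the support. ∎

### 5.6 Proof of Theorem 3.3

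**Upper bounds.** If $m\ge CsL^3$, take the better of Propositions 3.1 and 3.2. Otherwise $m+s\sqrt m\le CL^{3/2}s\sqrt m$ and $m+s^2\le CL^3s^2$, so Proposition 3.1 suffices.

**The prior.** The memory enters the lower bound only through Corollary 2.3(i), so from now on we write $m$ for $m\wedge S$. Let $b=\lfloor S/2\rfloor$ and $g=\lfloor b/s\rfloor\ge b/(2s)$. Choose $s$ disjoint groups of $g$ lags in $(b,2b]$. Independently in each group, pick one lag uniformly. Give it the value $\sigma$ in the one-sided case, and $\pm\sigma$ with a fair sign in the two-sided case. This defines a random $\theta$.

Put $\bar\theta=\mathbb E\theta$ and $\vartheta=\theta-\bar\theta$. At each frequency, $\hat\vartheta$ is a sum of $s$ independent centered terms bounded by $2\sigma$. By Hoeffding's inequality and discretization,
$$\|\hat\vartheta\|_\infty\le\delta:=C\sigma\sqrt{s\log S}\tag{10}$$
with probability at least $0.99$, for an absolute constant $C$. Call such a $\theta$ *good*. By (4), both $\delta$ and $\sum_j|\bar\theta_j|$ are at most $1/10$. For good $\theta$, the densities $f_\theta$ and $f_\vartheta$ therefore lie in $[0.6,1.4]$, and $\theta$ belongs to the relevant class.

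Suppose that an $m$-bit test has risk at most $1/3$. Then $N>b\ge S/3$, since otherwise the observations are white for every good $\theta$. Let $H=m+s\sqrt m$ in the two-sided case and $H=m+s^2$ in the one-sided case. It remains to exclude
$$N\le\frac{\epsilon S}{L\sigma^2H}$$
for a small constant $\epsilon$. Under this inequality, $\log N\le2L$, and $R=\lceil N/b\rceil$ satisfies
$$Rm\sigma^2\le6\epsilon,\qquad RL\,s\sqrt m\,\sigma^2\le6\epsilon .\tag{11}$$
In the one-sided case we also have $Rs^2\sigma^2\le6\epsilon$.

**Step 1: centering.** In the two-sided case $\bar\theta=0$. In the one-sided case $\|\bar\theta\|^2=s\sigma^2/g$. For good $\theta$, the covariance matrices associated with $\theta$ and $\vartheta$ have their spectra in $[0.6,1.4]$. The divergence between the two Gaussian laws is then at most a constant times the squared Frobenius distance between the matrices. Hence
$$\mathrm{KL}(P_\theta,P_\vartheta)\le CN\|\bar\theta\|^2\le C\epsilon .$$

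**Step 2: linearization.** For good $\theta$, Corollary 2.3(i) and (11) give
$$\mathrm{KL}(P_\vartheta,Q_\vartheta)\le CRm\,s^2\sigma^4L^2\le C\epsilon^2 .$$

**Step 3: truncation.** In the linear experiment, replace $u_r$ by $0$ whenever keeping it would violate one of the bounds
$$\|\hat u_r\|_\infty^2\le CbL,\qquad\sum_{r'\le r}\|u_{r'}\|^2\le300Rm .\tag{12}$$
By (1), $\mathbb P(|\hat u_r(\omega)|^2>xb)\le4e^{-x/8}$ at each frequency. Discretization and a union bound over $8bR\le16N$ points show that the first bound fails with probability at most $0.01$. Markov's inequality gives the same for the second.

For every parameter, truncation thus changes the law by at most $0.02$ in total variation. Let $\tilde Q_\vartheta$ be the law of the whole truncated history. It is defined by (2) for all $\vartheta$, whether or not (10) holds. Let $\bar Q$ be its average over the prior.

For good $\theta$, the test rejects with a probability that exceeds its level by at least $2/3$. Steps 1–3 and Pinsker's inequality therefore imply, for small $\epsilon$, that
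$$\mathrm{TV}(\bar Q,\tilde Q_0)\ge1/2.\tag{13}$$

**Step 4: the posterior mean is small.** Let $\vartheta$ and $\vartheta'$ be values of the prior that differ in one group only. The differences of means $a_r=5(\vartheta-\vartheta')*u_r$ satisfy $\|a_r\|\le10\sigma\|u_r\|$. By (11) and (12),
$$\sum_r\|a_r\|^2\le\gamma:=3\cdot10^4Rm\sigma^2\le1 .$$
Under $\tilde Q_{\vartheta'}$, the squared likelihood ratio is
$$\exp\Big(\sum_r\|a_r\|^2\Big)\prod_r\exp\big(2\langle a_r,Z_r\rangle-2\|a_r\|^2\big).$$
The product has mean one, by successive conditioning. Hence $\chi^2(\tilde Q_\vartheta,\tilde Q_{\vartheta'})\le e^\gamma-1\le2\gamma$.

Fix a group. It has $g'$ equally likely configurations, where $g'=g$ or $g'=2g$. Let $\bar Q^a$ be the mixture conditional on configuration $a$. Couple $\bar Q^a$ and $\bar Q$ by using the same values in all other groups. The joint convexity of $\chi^2$ then gives $\chi^2(\bar Q^a,\bar Q)\le2\gamma$.

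The posterior probability of $a$ is $\pi_a=(1/g')\,d\bar Q^a/d\bar Q$, so its variance is at most $2\gamma/g'^2$. The posterior mean of $\vartheta_j$ is $\sigma(\pi_j-1/g)$ in the one-sided case and $\sigma(\pi_{j,+}-\pi_{j,-})$ in the two-sided case. In both cases its second moment is at most $2\gamma\sigma^2/g^2$.

Let $\vartheta^{(r)}$ be the posterior mean of $\vartheta$ after round $r$. Summing over the $sg$ lags and using Jensen's inequality, we obtain
$$\mathbb E\|\vartheta^{(r)}\|^2\le\mathbb E\|\vartheta^{(R)}\|^2\le\frac{4\gamma s^2\sigma^2}b.\tag{14}$$

**Step 5: conclusion.** Only the observations $V_r$ contribute to the chain rule for $\mathrm{KL}(\bar Q,\tilde Q_0)$. Given everything that precedes it, $V_r$ has density
$$\phi(x)=\mathbb E\big[e^{\langle\xi,x\rangle-\|\xi\|^2/2}\big],\qquad\xi=5\,\vartheta*u_r,$$
with respect to $\mathcal N(0,I)$, where the expectation is over the current posterior. By Bayes' formula, $\nabla\log\phi(V_r)=5\,\vartheta^{(r)}*u_r$. Using (6), (12), (14) and (11) in turn,
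$$\mathrm{KL}(\bar Q,\tilde Q_0)\le\frac{25}2\sum_{r=1}^R\mathbb E\|\vartheta^{(r)}*u_r\|^2\le CR\,bL\,\frac{\gamma s^2\sigma^2}b\le CR^2Lms^2\sigma^4\le C\epsilon^2 .$$
For small $\epsilon$ this contradicts (13). ∎

### 5.7 Proof of Theorem 3.4

**Lower bound.** Suppose that $N\le c\nu/\log^2(2\nu)$, so that $N\le\nu/2$. For every dyadic $b<N$ we then have $1/e_{m,b}\ge\nu-b\ge\nu/2$.

Let $\theta^b=(\psi_b(j)\theta_j)_j$. Each tent in $\psi_b$ is a shifted Fejér multiplier, so $\|\widehat{\theta^b}\|_\infty\le\frac52\kappa$. For $b\ge2$, the sum $\sum_{b'<b}\psi_{b'}$ equals $1$ on $[1,b]$ and decreases linearly to $0$ at $2b$. This is the de la Vallée Poussin multiplier, which has norm at most $3$ on $L^\infty$. The cosine series $2\sum_{b'<b}\sum_j\theta_j^{b'}\cos(j\omega)$ is therefore bounded by $3\kappa$.

Let $J=\lceil60\kappa^2\rceil$. For $k=0,\dots,J-1$, start from $(k/J)\theta$ and add the increments $\theta^b/J$ one at a time, in increasing order of the dyadic $b<N$. The result agrees with $((k+1)/J)\theta$ at all lags below $N$, so it gives the same law to $X_1,\dots,X_N$. This produces a chain of at most $C\log(2\nu)$ steps from $P_0$ to $P_\theta$.

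Every spectral density along the chain is at least $1/\kappa-3\kappa/J\ge v:=1/(2\kappa)$. Every increment has Fourier transform bounded by $5\kappa/(2J)\le v/10$. By (3), each step has divergence at most $CNe_{m,b}\le CN/\nu$. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}(P_0,P_\theta)\le C\log(2\nu)\sqrt{N/\nu}<2/3$$
when $c$ is small. The risk therefore exceeds $1/3$.

**Upper bound.** Let $b$ attain the minimum in $\nu$, and let $w=\lfloor cm/\log(2\nu)\rfloor\ge1$. Choose a set $\Omega$ attaining $E:=e_{w,b}$. Then $E\ge(w/m)e_{m,b}$.

Cut the stream into blocks of length $b$. For $l\in\Omega$ and $\omega_l=2\pi l/(8b)$, let $D_{r,l}$ be the sum of $X_te^{-it\omega_l}$ over block $r$. For $k\ge1$,
$$\mathbb E\big[D_{r,l}\overline{D_{r-k,l}}\big]=\sum_{j\ge1}(b-|j-kb|)_+\,\theta_je^{-ij\omega_l}.$$
The statistic
$$T=\frac1{Rb\sqrt{8b}}\,\mathrm{Re}\sum_{r=4}^{R+3}\sum_{l\in\Omega}\overline{\beta_{b,l}}\sum_{k=1}^3\lambda_kD_{r,l}\overline{D_{r-k,l}}$$
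therefore has mean $E$ under $\theta$ and mean $0$ under white noise.

For $t$ in block $r$ and $t'$ in block $r-k$, the coefficient of $X_tX_{t'}$ in $T$ is $\lambda_ka(t-t')/(Rb)$, where
$$a(j)=(8b)^{-1/2}\,\mathrm{Re}\sum_{l\in\Omega}\overline{\beta_{b,l}}\,e^{-ij\omega_l}.$$
Here $0<t-t'<4b$, and $\sum_{j=0}^{8b-1}a(j)^2\le E$. By (7), $\mathrm{Var}\,T\le2\kappa^2E/(Rb)$ under both hypotheses.

Take $R=\lceil C/(bE)\rceil$. Then $T$ is within $E/4$ of its mean with probability at least $0.9$, and we reject when $T>E/2$. The number of observations is
$$(R+3)b\le C/E+4b\le C\nu\log(2\nu).$$
Only the last four blocks of sums $D_{r,l}$ and one accumulator are stored. The quantities $N$, $|\Omega|$ and $1/E$ are bounded by powers of $2\nu$. As in Section 5.4, $Cw$ registers of $C\log(2\nu)$ bits suffice, and these fit in $m$ bits. ∎

### 5.8 Proof of Theorem 4.1

Part (i) follows from Proposition 3.2, since the loss is at most $S$.

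For (ii), let $b=\lfloor S/2\rfloor$ and use the two-sided prior of Section 5.6 with groups of two lags. This is possible because $2s\le b$. The bound (10) still holds with probability at least $0.99$.

Fix a group, and obtain $\theta'$ from $\theta$ by moving its active value to the other lag of the group. Then $\theta'$ has the same law as $\theta$, and both are good with probability at least $0.98$. On that event, apply (3) with $v=1/2$ and $\eta=\theta'-\theta$, for which $\|\hat\eta\|_\infty\le2\sigma\le1/20$. We obtain
$$\mathrm{KL}(P_{\theta'},P_\theta)\le C\,\frac NS\,(m\wedge S)\,\sigma^2 .$$
If $N\le b$, the two laws are equal. If $N>b$, the assumption on $N$ implies $N\le2cS/((m\wedge S)\sigma^2)$ for small $c$. In both cases $\mathrm{TV}(P_{\theta'},P_\theta)\le0.1$ once $c$ is small enough.

No output is correct on this group for both $\theta$ and $\theta'$. The two probabilities of an error on the group therefore add up to at least $0.9$. By symmetry, the prior probability that $\theta$ is good and the selector errs on this group is at least $\frac12\cdot0.98\cdot0.9>1/3$. Summing over the $s$ groups shows that some good $\theta$ has expected Hamming loss at least $s/3$. ∎
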